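# Completeness of Neural DAG Automorphisms for GELU, SiLU and Mish Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph metanetworks respect the automorphisms of a network's computation graph, because these leave the network function unchanged. We determine when nothing else does. For GELU, SiLU and Mish, we classify all pairs of feedforward networks that compute the same function, on arbitrary graphs and at all weight values. Once redundant neurons are removed, two such networks differ only by a graph isomorphism and by uses of the identity $\sigma(z)=\sigma(-z)+z$, which Mish lacks. It follows that, under any pattern of weight sharing and residual connections, every permutation symmetry is an automorphism of the graph with duplicate neurons merged. Under a simple graph condition, almost every parameter vector is determined by its function up to an automorphism. This covers MLPs, CNNs, residual networks and DeepSets without normalization, and shows that their parameter graphs have exactly the right symmetries. The conclusions fail for ReLU and softplus. For ReLU, recognizing a permutation symmetry is coNP-hard even with three parameters.

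## 1 Introduction

A metanetwork, or metanet, takes the parameters of another neural network as input. Its design starts from a list of parameter transformations that preserve the input network's function. If that list is incomplete, the metanet can give different answers for two descriptions of the same function.

Lim et al. (2024) proposed one list for all feedforward architectures: the automorphisms of the computation graph that respect weight sharing, called *neural DAG automorphisms*. They proved that these preserve the network function and that their Graph Metanetworks (GMNs) are equivariant to them. They did not prove that the list is complete. For CNNs, they left open whether every automorphism is a channel permutation, and they conjectured that their theory extends to the compact *parameter graphs* used in practice.

Completeness is harder than soundness, because it must exclude every identity among nested activations, at every depth. For tanh and related sigmoidal functions, this was achieved by Fefferman (1994) and Vlačić and Bölcskei (2021), using the complex singularities of the network function. A GELU network has no singularities. Moreover, GELU and SiLU satisfy an identity that changes the graph itself. For these activations on general graphs, the strongest result we know is local: at generic untied weights, there are no infinitesimal symmetries (arXiv:2612.50600). This does not exclude discrete symmetries, and tied weights are not generic.

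We give a global classification that holds at every weight value, and draw three conclusions from it.

- Two networks compute the same function exactly when they are related by four elementary operations and a relabelling of neurons (Theorem 1).
- Every permutation symmetry of an architecture without duplicate neurons is a neural DAG automorphism (Theorem 2).
- If no neuron is completely bypassed by skip connections, then for almost every $\theta$ the only parameters computing $f_\theta$ are the images of $\theta$ under automorphisms (Theorem 3).

In the last setting, an invariant GMN is automatically a function of the input network's *function* (Section 3). Some restriction on the activation is necessary: Theorem 2 fails for ReLU, and also for the analytic activation softplus (Section 2.3).

## 2 Function-Preserving Transformations of Computation Graphs

**Motivation.** Let $\sigma$ be GELU. Then
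$$a\,\sigma(wx)+cx=a\,\sigma(-wx)+(c+aw)x .$$
So a network with a trainable skip connection has a symmetry that is neither a permutation nor linear in the parameters. Other activations have identities that appear only at depth. For example, softplus satisfies $\sigma(\sigma(z))=\sigma(z-\log 2)+\log 2$. A classification must account for identities of the first kind and exclude those of the second.

**Overview of the approach.** We show that, in any network, neurons with different preactivations up to sign have linearly independent activations. Applying this to the union of two networks lets us match their neurons from the outputs downward. Since no genericity is required, tied and fixed weights can then be substituted.

Let $G$ be the standard Gaussian distribution function, and let $\operatorname{sig}(z)=1/(1+e^{-z})$. Except in Section 2.3 and Appendix C, $\sigma$ is one of the following.

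| Activation | $\sigma(z)$ | Flip identity |
|---|---|---|
| GELU | $zG(z)$ | $\sigma(z)=\sigma(-z)+z$ |
| SiLU family | $z\operatorname{sig}(\alpha z+\beta z^3)$, with $\alpha>0$, $\beta\ge0$ | $\sigma(z)=\sigma(-z)+z$ |
| Mish | $z\tanh(\log(1+e^z))$ | none |
| Sigmoid | $\operatorname{sig}(z)$ | $\sigma(z)=1-\sigma(-z)$ |
| Tanh | $\tanh z$ | $\sigma(z)=-\sigma(-z)$ |

The SiLU family contains Swish and both common approximations of GELU.

### 2.1 Networks, flips and reductions

A *network* $N$ is a finite weighted DAG with inputs $x_1,\dots,x_d$, one bias node, hidden nodes and output nodes. Input and bias nodes have no incoming edges, and outputs have no outgoing edges. We write $w_{vu}$ for the weight from $u$ to $v$, and identify zero weights with absent edges.

The activation $h_u$ is $x_i$ at the $i$th input and $1$ at the bias node. Every other node has the preactivation $z_v=\sum_u w_{vu}h_u$. Hidden nodes have $h_v=\sigma(z_v)$, and outputs return $z_v$. An *isomorphism* is a weight-preserving bijection of nodes that fixes the inputs, the bias node and the outputs.

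For a set $S$ of hidden nodes, the *flipped network* $N^S$ is defined as follows. Each $v\in S$ receives the preactivation $-z_v$. Wherever $h_v$ was used, we substitute the right side of the flip identity, working in topological order. All other preactivations stay the same, and so does the network function. For GELU and the SiLU family, flipping can create new edges. For Mish, only $S=\emptyset$ is allowed.

Call two functions, or two weight vectors, *equivalent* if they are equal, or if they are opposite and $\sigma$ is not Mish. There are three *reductions*.

1. Delete a hidden node with no outgoing edge.
2. Delete a hidden node with no incoming edge other than a bias, and absorb its constant activation into later biases.
3. If two hidden nodes have equivalent incoming weight vectors, bias included, flip one if necessary and merge them, adding their outgoing weights.

Each reduction preserves the function and removes one hidden node. A network is *irreducible* if no reduction applies.

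**Theorem 1.** *Let $N$ and $N'$ be irreducible networks whose functions agree on a nonempty open set. Then $N'$ is isomorphic to $N^S$ for some $S$. Consequently, two arbitrary networks compute the same function if and only if they are related by flips, reductions, their inverses and an isomorphism.*

The proof is in Appendices A and B.1. Nothing is assumed about the depths, widths or graphs of the two networks. The tanh case, and with it the sigmoid case, is due to Vlačić and Bölcskei (2021).

### 2.2 Completeness of neural DAG automorphisms

An *architecture* is a DAG with the same four kinds of node, in which every hidden node lies on a path from an input to an output. Each edge has a label in $\{0,1,\dots,p\}$, and every positive label is used. An edge with label $a$ has weight $\theta_a$, where $\theta\in\mathbb R^p$ and $\theta_0=1$. Repeated labels describe weight sharing, within or across layers, and label $0$ describes residual connections.

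Parallel edges are allowed, and their weights add. The architecture is *simple* if it has none. We write $N(\theta)$ for the resulting network and $f_\theta$ for its function.

A permutation $\pi\in S_p$ acts by $(\pi\theta)_{\pi(a)}=\theta_a$, and we set $\pi(0)=0$. It is a *permutation symmetry* if $f_{\pi\theta}=f_\theta$ for all $\theta$.

A *neural DAG automorphism* is a pair $(\phi,\pi)$, where $\phi$ permutes the hidden nodes and fixes the others, such that for all $u,v,a$,
$$\#\{\text{edges }u\to v\text{ labelled }a\}=\#\{\text{edges }\phi(u)\to\phi(v)\text{ labelled }\pi(a)\}.$$
For simple architectures, this is the definition of Lim et al. (2024), with their bias nodes identified. Their Proposition 1 says that $\pi$ is then a permutation symmetry.

Two hidden nodes are *twins* if they have the same labelled incoming edges. Duplicating a neuron can destroy automorphisms without changing the map $\theta\mapsto f_\theta$, so a converse must exclude twins. This costs no generality, since repeatedly merging twins leaves that map unchanged.

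**Theorem 2.** *In a twin-free architecture, every permutation symmetry is induced by a neural DAG automorphism. For any architecture, one can decide in polynomial time whether a given permutation is a symmetry.*

We next consider all other ways of obtaining the same function, including nonlinear transformations and those defined on only part of parameter space. A hidden node $v$ is *bypassed* if, for every pair of edges $u\to v\to t$, there is also an edge $u\to t$.

For a set $S$ of hidden nodes, define
$$P^S_{tu}(\theta)=\sum_{\gamma}\ \prod_{e\in\gamma}\theta_{\operatorname{label}(e)},$$
where $\gamma$ ranges over the nontrivial directed paths from $u$ to $t$ whose interior nodes lie in $S$. If such a path exists, this polynomial is nonzero, since its coefficients count paths.

Let $\Theta^*$ be the set of $\theta$ at which none of these nonzero polynomials vanishes and the numbers $0,1,|\theta_1|,\dots,|\theta_p|$ are distinct. This set is open, and its complement is a proper algebraic subset of $\mathbb R^p$.

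**Theorem 3.** *Consider a simple twin-free architecture. Suppose either that $\sigma$ is Mish, or that $\sigma$ is GELU or in the SiLU family and no hidden node is bypassed. Then for every $\theta\in\Theta^*$ and every $\theta'\in\mathbb R^p$,*
$$f_{\theta'}=f_\theta\iff\theta'=\pi\theta\ \text{ for a neural DAG automorphism }(\phi,\pi).$$

Proofs are in Appendices B.2 and B.3. For GELU and the SiLU family, the bypass condition is necessary when every edge has its own parameter. Flipping a bypassed node then stays within the architecture. It produces an entry $-\theta_a$, so the result is not a permutation of $\theta\in\Theta^*$.

### 2.3 Activations for which completeness fails

**Proposition 1.**

1. *For ReLU and each $n\ge3$, there is a simple twin-free architecture with $n$ parameters, $4n^2$ edges and no residual edges whose permutation symmetries form the alternating group $A_n$, while its automorphisms induce only the identity.*
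2. *For ReLU, deciding whether a given transposition is a symmetry is coNP-hard, even with three parameters.*
3. *For softplus, there is a simple twin-free architecture with a permutation symmetry that no automorphism induces.*

The constructions are in Appendix C. By the third, Theorem 2 cannot be extended to all non-polynomial analytic activations.

## 3 Consequences for Graph Metanets

GMNs usually operate on parameter graphs, which have one node per channel and one edge per parameter. We now show that these graphs have the correct symmetries.

A *channel architecture* has layers $0,\dots,L$, where layer $0$ is the input and layer $L$ is the output. The nodes of each layer are pairs $(c,\xi)$ of a channel and a position, and
$$z^{\ell}_{c,\xi}=b^\ell_c+\sum_{c',k}W^\ell_{c,c',k}\sum_{\xi'\in R^\ell_k(\xi)}h^{\ell-1}_{c',\xi'} .$$
For each $\xi$, the sets $R^\ell_k(\xi)$ are disjoint and not all empty. Every kernel index $k$ is used, and every hidden position is read by the next layer. A residual connection may add $h^{\ell'}_{c,\xi}$ to this sum, where layer $\ell'\le\ell-2$ has the same shape as layer $\ell$ and at least two channels.

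The architecture *separates positions* if, in each hidden layer, the unordered family of nonempty sets $R^\ell_k(\xi)$ determines $\xi$. This includes:

- fully connected layers, possibly after global sum pooling;
- convolutions of any stride and padding whose windows are distinct and contain no repeated position;
- DeepSets layers on at least three elements, written in the basis $I,\ \mathbf 1\mathbf 1^\top-I$.

**Proposition 2.** *Let $\sigma$ be GELU, Mish or in the SiLU family, and consider a channel architecture that separates positions. Its neural DAG automorphisms are exactly the hidden channel permutations that agree across residual connections, that is, the automorphisms of its parameter graph. For $\theta\in\Theta^*$, these produce every $\theta'$ with $f_{\theta'}=f_\theta$.*

For this class, the proposition gives both the CNN converse and the extension to parameter graphs sought by Lim et al. (2024). The condition on positions cannot be dropped. With circular convolutions of full support, one can shift a hidden channel and undo the shift in the next layer. A parameter graph with fixed kernel-position features misses this symmetry.

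**Proposition 3.** *Assume the hypotheses of Theorem 3.*

1. *Let $M:\mathbb R^p\to\mathbb R$ be continuous and invariant under neural DAG automorphisms, and let $K\subset\Theta^*$ be compact. There is a continuous functional $\Psi$ on $C([0,1]^d,\mathbb R^{d_{\rm out}})$ with $M(\theta)=\Psi(f_\theta)$ on $K$.*
2. *Let $M:\mathbb R^p\to\mathbb R^p$ be equivariant under these automorphisms. If $\theta\in\Theta^*$ and $f_{\theta'}=f_\theta$, then $f_{M(\theta')}=f_{M(\theta)}$.*

Both propositions are proved in Appendix B.4. Proposition 3 applies to a GMN whatever its learned weights are. Dayan et al. (2026) distinguish functionals of the network function from the larger class of permutation-invariant functionals, such as the weight norm. On compact subsets of $\Theta^*$, the two classes coincide.

## 4 Related Work

**Metanetworks.** We use the graph formalism of Lim et al. (2024). Kalogeropoulos et al. (2024) add scale and sign symmetries to GMNs, and Dayan et al. (2026) prove universality results. Kozyra and Bronstein (2026) derive permutation groups from network code. They prove soundness and note that this does not give the converse. Godfrey et al. (2022) compute the linear maps that can be passed through a single activation layer.

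**Identifiability.** Sussmann (1992) treated shallow tanh networks, and Fefferman (1994) treated deep ones under genericity conditions. Vlačić and Bölcskei (2021) classified tanh-type networks on arbitrary graphs. They reduce identifiability to the absence of nontrivial networks computing zero, and Appendix B.1 uses the same principle. Our comparison of nearest poles goes back to Albertini et al. (1993). Zhang (2024) studies independence of deep neurons for generic analytic activations, and Shahverdi et al. (2025) study polynomial CNNs.

For GELU and SiLU, the flip identity is a known source of equivalent networks (Martinelli et al., 2024). Our contribution is that depth creates no further identities. Corollary E.3 of arXiv:2612.50600 gives the generic infinitesimal result mentioned in the introduction, for a list of activations that includes GELU, SiLU and Mish.

**ReLU networks.** Hidden symmetries of ReLU networks are studied by Grigsby et al. (2023) and Gegenfurtner et al. (2026). Those in Proposition 1 are of a special kind: they are coordinate permutations that hold throughout parameter space.

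**Functional transcendence.** We use results of Ax (1971) and Rosenlicht (1976). The GELU proof adapts their method of differential forms, with an exterior differentiation step in the spirit of Blázquez-Sanz et al. (2021). Related questions about error functions arise in symbolic integration (Cherry, 1985).

## 5 Conclusion

We classified functional equivalence for GELU, SiLU and Mish networks on arbitrary feedforward graphs. With these activations and without twins, neural DAG automorphisms give all permutation symmetries. In the standard architectures of Section 3, they give all equivalent parameters of a generic network.

**Limitations.** Our networks consist of linear maps and one pointwise activation, as in the formal theory of Lim et al. (2024). Attention and input-dependent normalization are not covered. Fixed affine normalization can be folded into the weights before applying Theorem 1, but it introduces redundancies of its own. Our results concern exact equality and give no quantitative bound for networks whose functions are merely close.

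**Future work.** For GELU, the proof establishes algebraic independence, which is stronger than what we use. This may help in treating gated layers and attention.

## A Theory: Independence of Neurons

**Proposition 4.** *Let $z_1,\dots,z_m:\mathbb R^d\to\mathbb R$, where each $z_v$ is a real linear combination of $1,x_1,\dots,x_d,\sigma(z_1),\dots,\sigma(z_{v-1})$. Suppose no $z_v$ is constant and no two are equivalent. Then*
$$1,\ x_1,\dots,x_d,\ \sigma(z_1),\dots,\sigma(z_m)$$
*are linearly independent over $\mathbb R$.*

### A.1 Reduction to one variable, and tools

All these functions are real analytic. We can therefore choose a point at which no two values $z_v$ are equivalent, and a second point at which each $z_v$ differs from its value at the first. On the line through these points, the hypotheses still hold. So it suffices to take $d=1$ and prove
$$\sum_v c_v\sigma(z_v)\text{ is affine in }x,\quad c\in\mathbb R^m\qquad\Longrightarrow\qquad c=0. \tag{1}$$

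Let $\mathcal M$ be the fraction field of the ring of analytic functions $\mathbb R\to\mathbb C$. It has the derivation $D=d/dx$, whose constants are $\mathbb C$. Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb C$. These are formal differentials, so $df$ is in general different from $(Df)\,dx$. We use the following published facts.

- **(F1)** Elements of $\mathcal M$ are algebraically independent over $\mathbb C$ if and only if their differentials are linearly independent over $\mathcal M$.
- **(F2)** There is an $\mathcal M$-linear map $\iota:\Omega\to\mathcal M$ with $\iota(df)=Df$. There is also a $\mathbb C$-linear map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(g\,df)=(Dg)\,df+g\,d(Df)$.
- **(F3)** (Rosenlicht, 1976, Proposition 4.) Let $\lambda_1,\dots,\lambda_k\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $U_j\in\mathcal M^\times$ and $V\in\mathcal M$. If $\sum_j\lambda_j\,dU_j/U_j+dV=0$, then every $U_j$ is constant.
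- **(F4)** (Ax, 1971.) If $r\ge1$ and the analytic functions $u_1,\dots,u_r$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Facts (F1) and (F2) are standard; see Rosenlicht (1976). We also need one consequence of (F2).

- **(F5)** Elements of $\ker\mathcal L$ that are linearly independent over $\mathbb C$ are linearly independent over $\mathcal M$.

To see this, take a shortest $\mathcal M$-linear relation and scale one coefficient to $1$. Applying $\mathcal L$ differentiates the coefficients and gives a shorter relation, which must be trivial. So all coefficients are constant.

### A.2 Proof: GELU

Put $G_v=G(z_v)$ and $E_v=G'(z_v)=(2\pi)^{-1/2}e^{-z_v^2/2}$. Then $z_v\in\mathbb R[x,G_1,\dots,G_{v-1}]$, and
$$DG_v=E_v\,Dz_v,\qquad DE_v=-z_vE_v\,Dz_v .$$

**Lemma 1.** *The functions $x,G_1,\dots,G_m$ are algebraically independent over $\mathbb C$.*

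This implies (1). If $v$ is the largest index with $c_v\ne0$, then $\sum_u c_uz_uG_u$ has degree one in $G_v$, with nonzero coefficient $c_vz_v$.

*Proof.* We use induction on $m$, the case $m=0$ being clear. Assume that $x,G_1,\dots,G_{m-1}$ are algebraically independent. Define
$$\omega_v=\frac{dE_v}{E_v}+z_v\,dz_v,\qquad \eta_v=dG_v-E_v\,dz_v-G_v\,\omega_v .$$

**Identities for the forms.** Both forms lie in $\ker\iota$. Omitting the index, we have $\mathcal L\omega=d(DE/E+z\,Dz)=0$, and
$$\mathcal L(dG-E\,dz)=(Dz)\,dE+zE(Dz)\,dz=(DG)\,\omega .$$
Hence $\mathcal L\eta=0$ as well. Exterior differentiation gives
$$d\omega=0,\qquad d\eta=-dE\wedge dz-dG\wedge\omega=\omega\wedge\eta . \tag{2}$$

**The forms $\omega_v$.** Let $W$ be their $\mathbb C$-span, and let $r$ be the rank of $z_1^2,\dots,z_m^2$ over $\mathbb Q$ modulo constants. We claim that $\dim W\ge r$.

Suppose $\sum_v a_v\omega_v=0$, where $v$ ranges over $r$ indices whose squares $z_v^2$ are independent. Write $a_v=\sum_j n_{vj}\lambda_j$, with integers $n_{vj}$ and $\mathbb Q$-independent numbers $\lambda_j$. By (F3), each $U_j=\prod_vE_v^{n_{vj}}$ is constant. So each $\sum_vn_{vj}z_v^2$ is constant, and all $n_{vj}$ vanish. This proves the claim.

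Fact (F3) also shows that $\omega_v\ne0$, since $z_v$ is not constant. Likewise, $\omega_u=\omega_v$ would force $(z_u-z_v)(z_u+z_v)$ to be constant. By the induction hypothesis, both factors lie in a polynomial ring. So one factor would be zero, or both would be constant. For $u\ne v$, our hypotheses exclude both cases. Thus the $\omega_v$ are nonzero and distinct.

**The forms $\eta_v$ are independent over $\mathbb C$ modulo $W$.** Otherwise, take the least $k$ such that
$$\eta_k=\alpha+\sum_{v<k}b_v\eta_v,\qquad \alpha\in W,\ b_v\in\mathbb C .$$
Applying $d$ and using (2) gives
$$\omega_k\wedge\alpha+\sum_{v<k}b_v(\omega_k-\omega_v)\wedge\eta_v=0 .$$
By minimality and (F5), a $\mathbb C$-basis of $W$ together with $\eta_1,\dots,\eta_{k-1}$ is independent over $\mathcal M$. We may therefore compare coefficients of their wedge products. This gives $b_v=0$ for all $v<k$, and $\alpha=a\omega_k$ for some $a\in\mathbb C$.

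Consider the entire function $H=(G+a)/G'$, which satisfies $H'(z)=1+zH(z)$. Put $g=H(z_k)=(G_k+a)/E_k$. Then
$$dg-(1+z_kg)\,dz_k=\frac{\eta_k-a\omega_k}{E_k}=0 .$$
By (F1), $g$ and $z_k$ are algebraically dependent. The range of $z_k$ contains an interval, so $H$ is an algebraic function. An entire algebraic function is a polynomial. But comparing degrees shows that no polynomial satisfies $H'=1+zH$, a contradiction.

**Counting.** By (F5), a basis of $W$ together with all the $\eta_v$ is independent over $\mathcal M$. Adding $dx$ preserves independence, since $\iota(dx)=1$. All these forms lie in the span of $dx$, the $dE_v$ and the $dG_v$. Hence
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x,E_1,\dots,E_m,G_1,\dots,G_m)\ge 1+r+m .$$
Every $E_v$ is algebraic over the field generated by $r$ of them. So $x,G_1,\dots,G_m$ must contribute transcendence degree $m+1$. ∎

### A.3 Proof: SiLU family, Mish, sigmoid and tanh

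Each of these activations has the form
$$\sigma(z)=B(z)\,\rho(q(z)).$$
Here $B(z)$ is $1$ or $z$, the polynomial $q$ is odd and strictly increasing, and $\rho(y)$ is a real rational function of $e^y$.

The function $\rho$ has no real poles. Its poles nearest to the real axis form a single conjugate pair $\zeta,\bar\zeta$ of simple poles. For $\rho=\operatorname{sig}$ we have $\zeta=\pi\mathrm i$, and for $\rho=\tanh$ we have $\zeta=\pi\mathrm i/2$. For Mish,
$$\rho(y)=1-\frac{2}{e^{2y}+2e^y+2},\qquad \zeta=\frac{\log2}{2}+\frac{3\pi\mathrm i}{4},\qquad \operatorname{Res}_\zeta\rho=\frac{1-\mathrm i}{2}.$$

**Independent exponentials.** Put $y_v=q(z_v)$, which is not constant. Go through $y_1,\dots,y_m$ in order, keeping each function that is $\mathbb Q$-independent of the earlier ones modulo constants. Call the retained indices $v_1<\dots<v_r$. For a suitable positive integer $Q$, the functions $u_j=y_{v_j}/Q$ satisfy
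$$y_v=\gamma_v+\sum_{j:\,v_j\le v}n_{vj}u_j,\qquad \gamma_v\in\mathbb R,\ n_{vj}\in\mathbb Z .$$

Let $t_j=e^{u_j}$ and $F_j=\mathbb C(x,t_1,\dots,t_j)$. For $v<v_j$ we have $e^{y_v}\in F_{j-1}$. Induction on $v$ then gives $z_v,\sigma(z_v)\in F_{j-1}$ for all such $v$. It follows that $z_{v_j}$, and hence $u_j$, lies in $F_{j-1}$. In the same way, every $z_v$ lies in $F_r$.

Thus $F_r$ contains all $u_j$ and $t_j$. By (F4), its generators $x,t_1,\dots,t_r$ are algebraically independent.

Let $\ell(v)$ be the largest $j$ with $n_{vj}\neq0$. Then $y_v\in F_{\ell(v)-1}$, so $z_v$ is algebraic over this field. Since $F_r$ is a purely transcendental extension of it,
$$z_v\in F_{\ell(v)-1},\qquad \sigma(z_v)\in F_{\ell(v)} .$$

**Passing to a shallow identity.** Suppose (1) fails. Let $\ell$ be the largest value of $\ell(v)$ with $c_v\ne0$. Put $I=\{v:c_v\ne0,\ \ell(v)=\ell\}$, and write $n_v=n_{v\ell}$. Then
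$$\sum_{v\in I}c_vB(z_v)\rho(y_v)=R,$$
where $R$ is an analytic function in $F_{\ell-1}$. For $v\in I$, we have $B(z_v)\in F_{\ell-1}$ and $e^{y_v}=A_vt_\ell^{n_v}$, where $A_v\in F_{\ell-1}$ is a positive analytic function.

Since $t_\ell$ is transcendental over $F_{\ell-1}$, the identity remains true when $t_\ell$ is replaced by an indeterminate $T$. After clearing denominators, its coefficients in $T$ are analytic functions, so we may evaluate them at any real point $x_0$.

Choose $x_0$ so that the values $z_v(x_0)$ are nonzero and pairwise inequivalent. Substituting $T=t_\ell(x_0)e^s$ gives an identity of meromorphic functions of $s\in\mathbb C$:
$$\sum_{v\in I}a_v\,\rho\big(y_v(x_0)+n_vs\big)=R(x_0),\qquad a_v=c_vB(z_v(x_0))\in\mathbb R\setminus\{0\}. \tag{3}$$

**Comparing poles.** Choose $v\in I$ with $|n_v|$ maximal. Its term has a pole at $s^*=(\zeta-y_v(x_0))/n_v$, so the term of some $u\neq v$ must also have a pole there. The imaginary part of $y_u(x_0)+n_us^*$ is $(n_u/n_v)\operatorname{Im}\zeta$. By the choice of $v$ and $\zeta$, there are only two possibilities.

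- If $n_u=n_v$, the pole of $\rho$ is $\zeta$, and $y_u(x_0)=y_v(x_0)$. This is impossible because $q$ is injective on $\mathbb R$.
- If $n_u=-n_v$, the pole is $\bar\zeta$, and $y_u(x_0)+y_v(x_0)=2\operatorname{Re}\zeta$. At most one $u$ satisfies this.

Except for Mish, $\operatorname{Re}\zeta=0$. The second case then gives $z_u(x_0)=-z_v(x_0)$, which is also impossible. For Mish, the residue of the left side of (3) at $s^*$ is
$$\frac{a_v(1-\mathrm i)-a_u(1+\mathrm i)}{2n_v}.$$
It is nonzero because $a_u$ and $a_v$ are real and nonzero. This contradicts (3) and completes the proof of Proposition 4. ∎

## B Theory: Symmetries and Neural DAG Automorphisms

### B.1 Proof: Classification of equivalent networks (Theorem 1)

In an irreducible network, the hidden preactivations are nonconstant and pairwise inequivalent. To see this, order the hidden nodes topologically and assume the claim for those before $v$. By Proposition 4, their activations, the inputs and $1$ are linearly independent. So $z_v$ is constant only if reduction 2 applies, and it is equivalent to an earlier preactivation only if reduction 3 applies.

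By analyticity, $N$ and $N'$ compute the same function on all of $\mathbb R^d$. Let $S$ be the set of hidden nodes $v$ of $N$ such that $-z_v$ is a hidden preactivation of $N'$. For Mish, take $S=\emptyset$.

Any two equivalent hidden preactivations of $N^S$ and $N'$ are now equal. List those of $N^S$ in topological order, followed by the remaining ones of $N'$ in topological order. Proposition 4 applies to this list.

Match a hidden node of $N^S$ with one of $N'$ if their preactivations are equal. Also match corresponding input, bias and output nodes. This is a partial bijection. Suppose $v$ and $v'$ are matched hidden or output nodes. Comparing coefficients in $z_v=z'_{v'}$ shows that the in-neighbours of $v$ are matched bijectively with those of $v'$, with equal weights.

Every hidden node of $N'$ has a path to an output, because reduction 1 does not apply. So every node of $N'$ is matched, and $N'$ has at most as many nodes as $N$. Exchanging the two networks gives the opposite inequality. The matching is therefore an isomorphism from $N^S$ to $N'$.

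For arbitrary networks, first apply reductions to both until they are irreducible. ∎

### B.2 Proof: Permutation symmetries are automorphisms (Theorem 2)

Let $\pi$ be a permutation symmetry. Choose $\theta$ with positive entries such that $1,\theta_1,\dots,\theta_p$ are linearly independent over $\mathbb Q$. The total weight between two nodes then determines the multiset of labels between them.

Both $N(\theta)$ and $N(\pi\theta)$ are irreducible. Indeed, every edge has positive weight, and every hidden node lies on an input-output path. Incoming weight vectors cannot be opposite, and equal ones would give twins.

By Theorem 1, $N(\pi\theta)$ is isomorphic to some $N(\theta)^S$. If $S$ were nonempty, its first node in topological order would have a negative incoming weight in $N(\theta)^S$. Since $N(\pi\theta)$ has no negative weight, $S=\emptyset$. Thus there is a node permutation $\phi$ with
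$$w_{\phi(v)\phi(u)}(\pi\theta)=w_{vu}(\theta)\quad\text{for all }u,v .$$
Comparing the coefficients of $1,\theta_1,\dots,\theta_p$ shows that $(\phi,\pi)$ is an automorphism.

To test a given $\pi$, merge twins and then construct $\phi$ in topological order. The labelled incoming edges of $\phi(v)$ are determined by $\pi$ and the earlier values of $\phi$, so there is at most one candidate. Accept exactly when this construction yields an automorphism. ∎

### B.3 Proof: Generic networks have no other equivalent parameters (Theorem 3)

Automorphisms preserve the function, so only the forward implication needs proof. Let $\theta\in\Theta^*$ and $f_{\theta'}=f_\theta$.

The network $N(\theta)$ is irreducible, because the architecture is simple and twin-free and the numbers $|\theta_0|,\dots,|\theta_p|$ are nonzero and distinct. Reduce $N(\theta')$ to an irreducible network. By Theorem 1, the result has as many hidden nodes as $N(\theta)$, so no reduction took place. Hence there is an isomorphism $\phi$ from some $N(\theta)^S$ to $N(\theta')$.

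**No node is flipped.** For Mish, this holds by definition. Otherwise, let $\tilde h_u$ denote the activations of $N(\theta)^S$. We have $h_u=\tilde h_u+z_u$ for $u\in S$, and $h_u=\tilde h_u$ for all other $u$. Repeated substitution gives
$$z_t=\sum_uP^S_{tu}(\theta)\,\tilde h_u .$$
So the weight from $u$ to $t$ in $N(\theta)^S$ is $\pm P^S_{tu}(\theta)$. Since $\theta\in\Theta^*$, it is nonzero for every edge $u\to t$ of the architecture.

If $v\in S$, there is a path $u\to v\to t$ with no edge $u\to t$, because $v$ is not bypassed. This gives a further nonzero weight. Then $N(\theta)^S$ has more edges than the architecture, and cannot be isomorphic to $N(\theta')$. So $S=\emptyset$.

**Weight sharing is preserved.** The isomorphism $\phi$ now maps the edge set of the architecture injectively into itself, so it permutes that set. For each edge $e$,
$$\theta'_{\operatorname{label}(\phi(e))}=\theta_{\operatorname{label}(e)} .$$
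Because $\theta_0,\dots,\theta_p$ are distinct, the label of $\phi(e)$ determines the label of $e$. This defines a surjection, hence a bijection, from the set of used labels to itself. It fixes $0$ if that label is used, since $\theta'_0=1$. Let $\pi$ be its inverse. Then $(\phi,\pi)$ is an automorphism and $\theta'=\pi\theta$. ∎

### B.4 Proof: Parameter graphs and metanets (Propositions 2 and 3)

*Proof of Proposition 2.* The architecture is simple. It is twin-free, because different channels have different bias labels, and different positions in a hidden channel have different labelled windows.

No hidden node is bypassed. A node in layer $\ell$ has in-neighbours in every channel of layer $\ell-1$, and out-neighbours in every channel of layer $\ell+1$. Any edges between those two layers are residual. They join only equal channels, and in that case there are at least two channels. So Theorem 3 applies, and it remains to identify the automorphisms.

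An automorphism $\phi$ preserves layers, since the layer of a node is the length of any path of trainable edges from an input to it. We show by induction on the layer that $\phi$ preserves positions. Group the trainable non-bias edges into a hidden node $(c,\xi)$ by label. The sources of these groups are the nonempty sets $\{c'\}\times R^\ell_k(\xi)$. The automorphism maps these groups to the corresponding groups of $\phi(c,\xi)$, and it preserves the positions of their sources. As the architecture separates positions, $\phi(c,\xi)$ has position $\xi$.

The bias edges of a channel are tied, so the channel of $\phi(c,\xi)$ does not depend on $\xi$. Residual edges force the channel permutations of the layers they join to agree. Conversely, every such family of channel permutations preserves edges and ties.

These families are also the automorphisms of the parameter graph. That graph has one node per channel, fixed input, output and bias nodes, edges marked by layer and kernel index, and residual edges between equal channels. ∎

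*Proof of Proposition 3.* The map $\theta\mapsto f_\theta|_{[0,1]^d}$ is continuous. Since $K$ is compact, its restriction to $K$ is a quotient map onto a compact image. By analyticity and Theorem 3, an invariant $M$ is constant on the fibres of this map. So $M$ descends to a continuous function on the image, and Tietze's theorem extends it to the required $\Psi$.

For the second part, Theorem 3 gives $\theta'=\pi\theta$. Hence $M(\theta')=\pi M(\theta)$, which computes the same function as $M(\theta)$. ∎

## C Theory: Counterexamples for ReLU and Softplus

We prove the three parts of Proposition 1 in order.

**An alternating symmetry group.** Let $\sigma$ be ReLU and put $a_i=\sigma(\theta_i)^2$. From two inputs $x_0,x_1$, first compute
$$h_k=\sigma\Big(\sum_{i=1}^n\theta_i\,\sigma(\theta_ix_k)\Big)=\Big(\sum_i a_i\Big)\sigma(x_k),\qquad k=0,1 .$$
Then, for each pair $i<j$ in a fixed order, apply the block
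$$h_0'=\sigma\big(\theta_i\sigma(\theta_ih_0)+\theta_j\sigma(\theta_jh_1)\big)=a_ih_0+a_jh_1,$$
$$h_1'=\sigma\big(\theta_j\sigma(\theta_jh_0)+\theta_i\sigma(\theta_ih_1)\big)=a_jh_0+a_ih_1 .$$
The equalities use $h_0,h_1\ge0$. In the last block, omit the outer activations and call the outputs $f_0,f_1$. This architecture is simple and twin-free, and it has $4n+8\binom n2=4n^2$ edges. Its outputs satisfy
$$f_0\pm f_1=\Big(\sum_ia_i\Big)\prod_{i<j}(a_i\pm a_j)\,\big(\sigma(x_0)\pm\sigma(x_1)\big).$$

Even permutations preserve both expressions. Odd permutations negate $f_0-f_1$, which is not identically zero. So the symmetry group is $A_n$.

An automorphism preserves depth, and hence the pair of labels used in each block. It therefore preserves every pair $\{i,j\}$, which forces $\pi$ to be the identity when $n\ge3$.

**Hardness.** Let $\sigma$ be ReLU, and take a 3-CNF formula with $n$ variables and $m$ nonempty clauses. Use inputs $x_0,\dots,x_n$ and parameters $t,a,b$. Edges with no parameter shown are residual.

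Represent the positive and negative literals of variable $i$ by the neurons $\sigma(x_i)$ and $\sigma(tx_i)$, keeping those that occur. Let $C_j$ be the sum of the literal neurons of clause $j$. With $s=\sigma(x_0)$, define
$$U_0=\sigma(\sigma(s)+ts),\qquad V_0=\sigma(s+\sigma(ts)),$$
$$U_j=\sigma(C_j+tU_{j-1}),\qquad V_j=\sigma(C_j+tV_{j-1}),\qquad f=aU_m+bV_m .$$
Exchanging $a$ and $b$ is a symmetry exactly when $U_m=V_m$ for all $t$ and $x$. For $t\ge0$, we have $U_0=V_0$, so this equality always holds.

Suppose the formula is unsatisfiable and $t<0$. The assignment that makes variable $i$ true when $x_i>0$ violates some clause $j$. Then $C_j=0$, so $U_j=V_j=0$, and hence $U_m=V_m$.

Suppose instead that the formula has a satisfying assignment. Take $t=-1/4$ and $x_0=1$. Set $x_i=1$ for true variables and $x_i=-4$ for false ones. Then $1\le C_j\le3$, and induction gives $U_j,V_j\in(0,3]$. All these neurons act linearly, so
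$$U_m-V_m=t^m(U_0-V_0)=t^{m+1}\ne0 .$$
Thus the transposition is a symmetry if and only if the formula is unsatisfiable.

**Softplus.** Let $\sigma(z)=\log(1+e^z)$. Its $k$-fold iterate is $\sigma^{\circ k}(z)=\log(k+e^z)$. Since $(1+e^x)(2+e^x)=2+e^x(3+e^x)$,
$$\sigma(x)+\sigma^{\circ2}(x)=\sigma^{\circ2}\big(x+\sigma^{\circ3}(x)\big).$$
Consider the simple twin-free architecture with five hidden nodes given by
$$f_{a,b}(x)=a\,\sigma(x)+a\,\sigma^{\circ2}(x)+b\,\sigma^{\circ2}\big(x+\sigma^{\circ3}(x)\big).$$
It satisfies $f_{a,b}=f_{b,a}$. No automorphism exchanges $a$ and $b$, because $a$ labels two edges and $b$ labels one. ∎
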